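\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator\alt{alt}
\DeclareMathOperator\size{size}
\newcommand\R{\mathbb{R}}

\title{Every finite-state task needs a one-layer transformer\\ of polylogarithmic, square-root, or linear size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For every finite-state task, the smallest one-layer transformer that solves it on inputs of length up to $n$ has size $O(\log^2 n)$, $\tilde\Theta(\sqrt n)$, or $\Theta(n)$, and it is decidable which case holds.
  Communication complexity detects the linear case exactly, but it underestimates the square-root case exponentially.
\end{abstract}

\section{Introduction}

Many of the tasks used to probe transformers are computed by finite automata~\citep{liu2023}.
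Examples are parity, recall of the last bit written to a memory cell, and the induction heads task of \citet{elhage2021} over a fixed alphabet.
\citet{sanford2024} showed that one-layer transformers need size $\Omega(n)$ for the induction heads task on $n$ tokens over three symbols.
Here ``size'' is the product $hmp$ of the number of heads, their dimension, and the bits of precision.
The proof divides the input positions between two players and turns the transformer into a one-way communication protocol.
This leaves two questions.
Which finite-state tasks \emph{can} one small layer solve?
And when it fails, is communication always the reason?

The following task, also over three symbols, shows that the second answer is no.
\begin{itemize}
  \item The input is a sequence of $n$ tokens, viewed as a sequence of runs of equal tokens.
  \item The output is the symbol of the third run from the end, or $\bot$ if there are fewer than three runs.
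\end{itemize}
However the positions are divided, $O(\log n)$ bits of one-way communication suffice for this \emph{third-run task}.
Yet a one-layer transformer needs size $\Omega(\sqrt n)$, even with arbitrary positional encodings and an arbitrary output function.
This bound is tight up to logarithmic factors.

We answer the first question for all finite-state tasks, and so for all regular languages.
The optimal size is always $O(\log^2 n)$, $\tilde\Theta(\sqrt n)$, or $\Theta(n)$, and a decidable condition on pairs of letters tells the cases apart.
The linear tasks are exactly those that are hard for communication.
The square-root lower bound uses a different weakness of attention.
Once its largest score is fixed, a head is determined by a sum over tokens, and common terms cancel from sums.
The matching upper bound is a multiscale construction that shares heads between distant parts of the input.

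Communication lower bounds for one layer were also proved by \citet{sanford2023}, \citet{peng2024}, and \citet{bhattamishra2024}; the last includes bounded-depth Dyck languages, which are regular.
\citet{kozachinskiy2025} use the VC dimension of a split of the positions, which is at most the one-way communication cost.
None of these methods gives more than $O(\log n)$ for a task in our middle class.
Other recent one-layer bounds restrict the output function~\citep{hsu2026,rajaraman2026,vandoornmalen2026}.
The closest classification is that of \citet{tesson2005}, for the communication complexity of regular languages when positions may be left empty.
\citet{aaronson2019} found the same three exponents for quantum query complexity, with different classes: parity is in their hardest class and in our easiest.
Our square-root bound combines two older ideas, namely fixing the tokens that heads score highest, as \citet{hahn2020} did for hard attention, and translating a collision of a linear sketch, as is standard in streaming~\citep[e.g.,][]{ganguly2008}.

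\section{Transformer model}

A \emph{finite-state task} is a map $f\colon\Sigma^*\to\Gamma$, with $\Sigma$ and $\Gamma$ finite, such that each $f^{-1}(\gamma)$ is a regular language.
We write $q=|\Sigma|$ and assume $q\ge2$.
Implied constants, including exponents of logarithms, may depend on $f$.

A \emph{one-layer transformer} for length $n$ has $h$ heads of dimension $m$.
Head $t$ consists of arbitrary maps $Q_t,K_t,V_t\colon[n]\times\Sigma\to\R^m$.
On input $x\in\Sigma^n$, its output at the last position is
\[
  Y_t=\frac{\sum_{j=1}^n \exp\langle Q_t(n,x_n),K_t(j,x_j)\rangle\,V_t(j,x_j)}{\sum_{j=1}^n \exp\langle Q_t(n,x_n),K_t(j,x_j)\rangle}.
\]
An arbitrary decoder receives $x_n$ and $Y=(Y_1,\dots,Y_h)$.
The transformer \emph{solves $f$ with $p$ bits of precision}, for an integer $p\ge\max\{1,\log_2 n\}$, if two conditions hold.
First, all coordinates of $Q_t,K_t,V_t$ are multiples of $2^{-p}$ of magnitude at most $2^p$.
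Second, for every $x$, the decoder returns $f(x)$ even when each coordinate of $Y$ is perturbed by at most $2^{-p}$.
Let $\size_f(n)$ be the least $B$ such that, for each length up to $n$, some transformer with $hmp\le B$ solves $f$.

We concatenate the heads, as in \citet{vaswani2017} and \citet{chen2024}, so the width of the layer is $hm$.
\citet{sanford2024} add them.
All our lower bounds hold for added heads too, and the first and third classes remain polylogarithmic and linear.
The upper bound for the middle class uses concatenation.

\section{Size of one-layer transformers for finite-state tasks}

Let $\eta\colon\Sigma^*\to M$ be the syntactic morphism of $f$.
That is, $\eta(u)=\eta(u')$ if and only if $f(vuw)=f(vu'w)$ for all words $v,w$.
The monoid $M$ is finite, so the sequence of sets $\eta(\Sigma^j)$ is eventually periodic.
Fix $s\ge2$ with $\eta(\Sigma^{2s-1})=\eta(\Sigma^{s-1})$.
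For $a,a'\in\Sigma^k$, write $a\equiv a'$ if
\[
  \eta(g_0a_1g_1a_2\cdots a_kg_k)=\eta(g_0a'_1g_1a'_2\cdots a'_kg_k)
  \qquad\text{for all \emph{gaps} } g_0,\dots,g_k\in\Sigma^{s-1}.
\]
For distinct letters $\alpha,\beta$, a \emph{collision} for $(\alpha,\beta)$ is a pair of distinct words $a\equiv a'$ over $\{\alpha,\beta\}$.
It is \emph{clean} if the longest common prefix of $a,a'$ lies in $\alpha^*\beta^*$ and their longest common suffix lies in $\beta^*\alpha^*$.

\begin{theorem}\label{thm:main}
  Let $f$ be a finite-state task.
  \begin{enumerate}
    \item If every ordered pair of distinct letters has a clean collision, then $\size_f(n)=O(\log^2n)$.
    \item If every such pair has a collision, but some pair has no clean collision, then
      \[\Omega(\sqrt n)\le\size_f(n)\le\sqrt n\,(\log n)^{O(1)}.\]
    \item If some such pair has no collision, then $\size_f(n)=\Theta(n)$.
  \end{enumerate}
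  The case can be computed from an automaton for $f$.
  In cases 1 and 2, every division of the $n$ positions between two players admits a deterministic one-way protocol with $O(\log n)$ bits.
  In case 3, some division at some length up to $n$ requires $\Omega(n)$ bits.
\end{theorem}

All three cases occur.
Parity has the clean collision $\alpha\beta\equiv\beta\alpha$.
The induction heads task over $\{0,1,?\}$ asks for the token after the previous occurrence of the last token.
It has no collision for $(0,1)$: put one $?$ just before a position where the words differ, put another at the end, and fill the rest with zeros.

The third-run task has the collisions $\alpha\alpha\beta\alpha\equiv\beta\alpha\beta\alpha$.
To see that it has no clean collision, suppose $a,a'$ last differ at $i$ and their common suffix lies in $\beta^*\alpha^*$.
Choose the gaps and a right context so that the text after $a_i$ lies in $\beta^+\alpha^+$, and put the third letter $\gamma$ just before $a_i$.
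The two outputs are then $\alpha$ and $\gamma$.

The proof of Theorem~\ref{thm:main} starts from three properties of $\equiv$.
The \emph{border} of an input is its first and last $s-1$ positions.
The other positions are divided by residue modulo $s$ into $s$ subsequences, called \emph{tracks}.

\begin{lemma}\label{lem:basic}
  \leavevmode
  \begin{enumerate}
    \item[(a)] Inserting the same letter at the same place in two equivalent words leaves them equivalent.
    \item[(b)] If $x,x'\in\Sigma^n$ have equal borders and equivalent tracks, then $f(x)=f(x')$.
    \item[(c)] Read $(a,a')$ as a word over $\Sigma\times\Sigma$.
      There is a morphism $\theta$ from such words to a finite monoid such that $\theta(a,a')$ determines whether $a\equiv a'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $G=\eta(\Sigma^{s-1})$.
  An inserted letter and its two adjacent gaps have image in $\eta(\Sigma^{2s-1})=G$, so they act as a single gap.
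  This proves (a).
  For (b), change one track at a time, using the remaining positions as gaps and contexts.
  For (c), use the monoid of subsets of $M\times M$ and set $\theta(\sigma,\sigma')=\{(\eta(\sigma)g,\eta(\sigma')g):g\in G\}$.
  Then $a\equiv a'$ if and only if $gu=gu'$ for all $g\in G$ and $(u,u')\in\theta(a,a')$.
\end{proof}

\subsection{Lower bounds}

The next lemma says that a transformer is determined by an additive sketch once the largest score of each head is fixed.
Its proof is a rounding argument, given in Appendix~\ref{sec:precision}.

\begin{lemma}\label{lem:sketch}
  There is a constant $C$ such that the following holds for $k\ge2$ and $B=\size_f(Ck)$.
  There are score functions $c_1,\dots,c_{\bar h}\colon[k]\times\Sigma\to\R$ with $\bar h\log k=O(B)$.
  For $\mu\in\R^{\bar h}$, let $X_\mu$ be the set of $a\in\Sigma^k$ with $\max_i c_t(i,a_i)=\mu_t$ for all $t$.
  There is a vector-valued map of the form $\Phi_\mu(a)=\sum_{i=1}^k\phi_\mu(i,a_i)$ that takes $2^{O(B)}$ values on $X_\mu$, such that any $a,a'\in X_\mu$ with $\Phi_\mu(a)=\Phi_\mu(a')$ are equivalent.
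\end{lemma}

\paragraph{Case 3.}
At most $(qk)^{\bar h}=2^{O(B)}$ of the sets $X_\mu$ are nonempty, so $\Sigma^k$ has $2^{O(B)}$ equivalence classes.
A pair without collisions gives $2^k$ classes.
Hence $B=\Omega(k)$, and $\size_f(n)=\Omega(n)$ by monotonicity.
This is in essence the argument of \citet{sanford2024}.

\paragraph{Case 2.}
Suppose $(\alpha,\beta)$ has no clean collision.
For each $t$, mark a position maximizing $c_t(\cdot,\alpha)$ over $[k]$.
Some interval $W$ of length at least $k/(\bar h+1)-1$ contains no marked position.
Fix all positions outside $W$ to $\alpha$.
If $W$ is nonempty, then for each $t$ also fix to $\beta$ a position maximizing $c_t(\cdot,\beta)$ over $W$.
Let $F$ be the set of remaining positions, so
\[
  |F|\ge\frac{k}{\bar h+1}-1-\bar h.
\]
In every head, an $\alpha$ or a $\beta$ at a position in $F$ scores no higher than some fixed token.
Thus all $2^{|F|}$ completions over $\{\alpha,\beta\}$ lie in one set $X_\mu$.

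Suppose two distinct completions have the same value of $\Phi_\mu$.
At every position of $F$ where they agree, write $\beta$ in both.
The new words are still in $X_\mu$.
Both sums changed by the same amount, so the new words are equivalent.
They equal $\alpha$ outside $W$, and inside $W$ they equal $\beta$ wherever they agree.
This is a clean collision, a contradiction.

Therefore $|F|=O(B)$, which gives $k=O(\bar hB)=O(B^2)$ and $\size_f(n)=\Omega(\sqrt n)$.

\subsection{Upper bounds}

In case 3, one uniform head with $m=1$ and $p=O(n)$ can output the number whose base-$q$ digits are the input.
For the other cases we use \emph{probes}.
A probe assigns to each pair (position, letter) an integer rank and an integer value, both of magnitude $n^{O(1)}$.
It returns the mean value of the input tokens of least rank.
One head with $m=1$ and $p=O(\log n)$ implements a probe (see Appendix~\ref{sec:precision}).

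A constant number of probes read the border.
By Lemma~\ref{lem:basic}(b), it then suffices to give probes on a track of length $k\le n$ such that tracks with the same answers are equivalent.
We use two sufficient conditions for equivalence, both proved in Appendix~\ref{sec:rewriting}.

\begin{lemma}\label{lem:easy}
  Suppose every ordered pair has a clean collision.
  There is a constant $R'$ such that $a\equiv a'$ whenever, for each letter $\sigma$, the words $a,a'\in\Sigma^k$ have
  \begin{itemize}
    \item the same first $R'$ and last $R'$ occurrences of $\sigma$ (all occurrences, if there are fewer), and
    \item the same moments $\sum_{i:a_i=\sigma}i^e$ for $0\le e\le R'$.
  \end{itemize}
\end{lemma}

Let $\alt_{\alpha\beta}(u)$ be the number of runs left after deleting from $u$ all letters other than $\alpha,\beta$.
Given $a,a'\in\Sigma^k$, let $D_\sigma(i)$ be the number of occurrences of $\sigma$ in $a_{\le i}$ minus the number in $a'_{\le i}$, and put
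\[
  A_i=\{\sigma: D_\sigma(i-1)\ne0\text{ or }D_\sigma(i)\ne0\}.
\]

\begin{lemma}\label{lem:hybrid}
  Suppose every pair has a collision.
  There is a constant $R\ge2$ such that $a\equiv a'$ whenever $D(k)=0$ and, for all $i\in[k]$ and all distinct $\alpha,\beta\in A_i$,
  \[
    \alt_{\alpha\beta}(a'_{<i})\ge R\qquad\text{and}\qquad\alt_{\alpha\beta}(a_{>i})\ge R.
  \]
\end{lemma}

\paragraph{Case 1.}
Each moment takes one probe with all ranks equal.
For the first occurrences, take $O(\log n)$ subsets of $[k]$ such that, for every nonempty set of at most $R'$ positions, some subset contains its largest element and none of its others.
Uniformly random subsets work by a union bound; compare the superimposed codes of \citet{kautz1964}.
For each subset and each $\sigma$, use a probe to report the first occurrence of $\sigma$ in that subset, or its absence.
The reported positions are occurrences of $\sigma$ and include the first $R'$, so they determine the first $R'$.
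Treat last occurrences symmetrically.
By Lemma~\ref{lem:easy}, $O(\log n)$ probes suffice, and the size is $O(\log^2n)$.

\paragraph{Case 2.}
Label the positions of the track, in order, by strings of $d=\lceil\log_2k\rceil$ bits.
A \emph{node} at level $\ell$ is the interval of positions with a given $\ell$-bit prefix.
A \emph{pattern} is a string in $\{0,1,*\}^\ell$ with $0\le\ell\le d$.
It matches the level-$\ell$ nodes whose prefixes agree with its fixed bits.
Call it \emph{admissible} if it has at most $d/2+R$ fixed bits, and these form at most $R+2$ consecutive blocks.
There are at most $\sqrt n\,(\log n)^{O(1)}$ admissible patterns.

For each letter $\sigma$ and admissible pattern $\pi$, use two probes.
One reports the first node that matches $\pi$ and contains $\sigma$, or that there is none.
The other reports, if that node is not a leaf, the fraction of its $\sigma$'s that lie in its left child.
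Both rank the matching $\sigma$'s by their node and rank all other tokens last.
Include the same probes for the reversed track.

These answers also determine the \emph{number} of $\sigma$'s in the reported node.
Indeed, appending a star keeps a pattern admissible and moves the reported node to its first child containing $\sigma$.
The probes give the fraction of $\sigma$'s retained at each such step, and the leaf at the end contains exactly one.

Suppose $a,a'$ give the same answers.
The empty pattern shows that $D(k)=0$.
We claim that if $\alt_{\alpha\beta}(a'_{<i})<R$, then $\alpha$ and $\beta$ are not both in $A_i$.

Let $J_\ell$ be the set of positions before $i$ whose labels first differ from that of $i$ at bit $\ell$.
Each $J_\ell$ is a node or is empty, and $J_1,\dots,J_d$ partition the positions before $i$ from left to right.
The word $a'_{<i}$ splits into at most $R$ pieces, each missing $\alpha$ or missing $\beta$.
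Discard each level $\ell$ for which $J_\ell$ contains the start of a piece other than the first.
At least $d-R$ levels remain.
They form at most $R$ intervals, and the sets $J_\ell$ of each interval lie within a single piece.
So for some $\sigma\in\{\alpha,\beta\}$ there is a set $L$ of at least $(d-R)/2$ levels, forming at most $R$ intervals, such that $a'$ has no $\sigma$ in $J_\ell$ for $\ell\in L$.

Let $\pi$ be the label of $i$ with stars at the levels in $L$.
It is admissible and matches the leaf $i$.
Each nonempty $J_\ell$ is matched by the admissible pattern $\pi_{<\ell}0$.
In both cases, every earlier matching node lies inside some $J_{\ell'}$ with $\ell'\in L$, and so contains no $\sigma$ in $a'$.
The reported node, which is the same for $a$ and $a'$, is therefore the target node, a later node, or absent.
In the first event the target has the same number of $\sigma$'s in both words.
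Otherwise it has none in either.
Summing over the targets gives $D_\sigma(i-1)=D_\sigma(i)=0$, which proves the claim.

If instead $\alt_{\alpha\beta}(a_{>i})<R$, the reversed probes and $D(k)=0$ give the same conclusion.
Lemma~\ref{lem:hybrid} now yields $a\equiv a'$.
The size is at most $\sqrt n\,(\log n)^{O(1)}$.

\subsection{Decidability and communication}

The objects $M$, $s$, and $\theta$ are computable from an automaton for $f$.
By Lemma~\ref{lem:basic}(c), the collisions and the clean collisions for a pair form effectively given regular languages.
Testing them for emptiness decides the case.

The lexicographically least members of the equivalence classes also form a regular language, by closure under projection and complement.
The number of length-$k$ words in a regular language is either polynomially bounded or $2^{\Omega(k)}$ for infinitely many $k$~\citep{szilard1992}.
In cases 1 and 2, the probes just constructed show that $\Sigma^k$ has $2^{o(k)}$ classes, so it has $k^{O(1)}$ classes.
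Now let Alice hold any set of positions.
She sends her border letters and, for each track, the class of her subsequence of that track.
This takes $O(\log n)$ bits.
Bob substitutes representatives of these classes and evaluates $f$.
His answer is correct by Lemma~\ref{lem:basic}(a,b).

In case 3, take a pair without collisions.
Give Alice $a\in\{\alpha,\beta\}^k$, and give Bob the gaps and the contexts $v,w$.
Contexts shorter than $|M|$ suffice to distinguish elements of $M$.
Alice's messages for these constantly many choices of $(|v|,|w|)$ therefore determine $a$, so one of the protocols uses $\Omega(k)$ bits.
This completes the proof of Theorem~\ref{thm:main}. \qed

\appendix

\section{Rewriting details}
\label{sec:rewriting}

Call a change to a word \emph{valid} if the result is equivalent to the original.
We use four elementary facts about alternations.
The function $\alt_{\alpha\beta}$ is subadditive under concatenation.
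Changing one letter lowers it by at most $2$.
It is at most one more than twice the number of $\alpha$'s.
A word with $\alt_{\alpha\beta}\ge2\ell$ contains every word of $\{\alpha,\beta\}^\ell$ as a subsequence.

Fix $N\ge2$ such that $\theta(\sigma,\sigma')^N$ is idempotent for all letters $\sigma,\sigma'$.

\subsection{Proof of Lemma~\ref{lem:hybrid}}

\paragraph{From a collision to a rewriting rule.}
Write a collision for $(\alpha,\beta)$ as $y\beta z\equiv y\alpha z'$, where $y$ is the longest common prefix.
Insert $\alpha$ just before the first difference, or just after it.
By Lemma~\ref{lem:basic}(a), both $y\alpha\beta z$ and $y\beta\alpha z$ are equivalent to $y\alpha\alpha z'$.
Hence
\begin{equation}\label{eq:swap}
  y\alpha\beta z\equiv y\beta\alpha z.
\end{equation}
By further insertions, any word over $\{\alpha,\beta\}$ placed between $y$ and $z$ may be permuted.
In particular, $y\alpha^N\beta^Nz\equiv y\beta^N\alpha^Nz$.
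Idempotence of $\theta(\alpha,\beta)^N$ gives $y\alpha^{2N}\beta^Nz\equiv y\beta^{2N}\alpha^Nz$.
Permuting again, we get
\begin{equation}\label{eq:convert}
  (y\alpha^N\beta^N)\,\alpha^N z\equiv(y\alpha^N\beta^N)\,\beta^N z.
\end{equation}
For a large enough constant $r$, these identities give the following rule.

\begin{quote}
  \textbf{Refilling rule.}
  Let $H$ be a set of positions holding letters from $A\subseteq\Sigma$.
  Suppose every pair of distinct letters of $A$ has $\alt\ge r$ both before $\min H$ and after $\max H$.
  Then every refilling of $H$ with letters of $A$ that preserves all letter counts modulo $N$ is valid.
\end{quote}

Indeed, the contexts in \eqref{eq:swap} and \eqref{eq:convert} occur as subsequences on the two sides of $H$.
By Lemma~\ref{lem:basic}(a), we may exchange any two letters in $H$, or turn $N$ copies of one letter into another letter of $A$.
Moves of the second kind make the counts exactly right, and exchanges finish the job.

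\paragraph{Hybrids.}
Take $R=r+5qN$.
The hybrid $a'_{\le i}a_{>i}$ has the letter counts of $a$ minus $D(i)$.
We repair these counts modulo $N$.
If $D(i)\ne0$, choose a letter $\delta$ with $D_\delta(i)\ne0$.
For each other letter $\gamma$ with $D_\gamma(i)\ne0$, change the first $(-D_\gamma(i)\bmod N)$ occurrences of $\gamma$ after $i$ into $\delta$.
These occurrences exist because $\alt_{\gamma\delta}(a_{>i})\ge R$.
Call the resulting word $Z^i$.

The word $Z^i$ has the counts of $a$ modulo $N$ and has at most $qN$ repairs.
A repair from $\gamma$ to $\delta$ at position $j$ satisfies
\begin{equation}\label{eq:repair}
  \alt_{\gamma\delta}(a_{>j})\ge R-2N-1.
\end{equation}
Since $Z^0=a$ and $Z^k=a'$, it suffices to prove $Z^{i-1}\equiv Z^i$.

If $A_i$ is empty, these words are equal.
Otherwise $|A_i|\ge2$, because the coordinates of $D$ sum to zero.
Let $H$ be the first $qN$ positions $j\ge i$ with $a_j\in A_i$.
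They exist by the alternation hypothesis.
If $a_i\ne a'_i$, then both letters are in $A_i$, and $i\in H$.
All repairs in $Z^{i-1}$ and $Z^i$ involve only letters of $A_i$.
Thus both words begin with $a'_{<i}$, hold letters of $A_i$ on $H$, and otherwise agree with $a$, apart from at most $qN$ repairs after $\max H$.
In any word of this form, each pair in $A_i$ has $\alt\ge R$ before $H$ and $\alt\ge R-3qN\ge r$ after $H$.
So the refilling rule applies to $H$.

In each of the two words, undo the repairs outside $H$ one at a time.
Suppose position $j$ was changed from $\gamma$ to $\delta$.
Some letter occurs $N$ times in $H$, so we can refill $H$ to contain a $\gamma$.
Exchange that $\gamma$ with the $\delta$ at $j$.
This is valid by the refilling rule for these two positions, since \eqref{eq:repair} leaves $\alt_{\gamma\delta}\ge R-2N-1-2qN\ge r$ after $j$.
At the end, the two words agree outside $H$ and have equal counts modulo $N$.
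One more refilling shows that they are equivalent. \qed

\subsection{Proof of Lemma~\ref{lem:easy}}

We will plant the same alternations in both words and then apply Lemma~\ref{lem:hybrid}.

\paragraph{A stronger rule.}
A clean collision for $(\alpha,\beta)$ gives \eqref{eq:swap} with $y\in\alpha^*\beta^*$, and one for $(\beta,\alpha)$ gives it with $y\in\beta^*\alpha^*$.
A word with at least $2u$ copies of each letter contains $\alpha^u\beta^u$ or $\beta^u\alpha^u$ as a subsequence.
So, after enlarging $r$, an exchange of an $\alpha$ and a $\beta$ is valid if $r$ copies of each letter precede both positions and $\alt_{\alpha\beta}\ge r$ after both.
Using the last difference of each collision gives the mirror image of this statement.
Put $r'=(N+1)(2r+2N+1)$.

\begin{quote}
  \textbf{Conversion rule.}
  Suppose $\alt_{\alpha\beta}(z)\ge r'$.
  Let $P$ be a set of $N$ positions of $z$ holding $\alpha$, each with at least $r'$ copies of both $\alpha$ and $\beta$ on each side.
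  Then changing $P$ to $\beta$ is valid.
\end{quote}

To see this, note that one of the $N+1$ intervals left by removing $P$ has $\alt_{\alpha\beta}\ge2r+2N$.
In that interval choose $N$ copies of $\beta$ with $\alt_{\alpha\beta}\ge r$ before and after them.
Exchange them one at a time with the letters on $P$.
These exchanges are valid because $r'-N\ge r$.
Then change the chosen positions back to $\beta$ by the refilling rule.

\paragraph{Connected words.}
With $R$ from Lemma~\ref{lem:hybrid}, define the constants
\[
  \Delta_0=2q^2RN,\quad E=2r'N,\quad c=3E+N,\quad T=2(\Delta_0+q^2c)+E+r',\quad R'=q^3(4T+1).
\]
The \emph{alternation graph} of a word $a$ has the letters of $a$ as vertices, and joins $\alpha,\beta$ if $\alt_{\alpha\beta}(a)\ge4T+1$.
The \emph{$\alpha$-depth} of position $i$ is the smaller of the numbers of $\alpha$'s in $a_{<i}$ and $a_{>i}$.
The positions of $\alpha$-depth at least $T$ form an interval $I_\alpha$.
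Letters adjacent in the alternation graph have intersecting intervals.

Call $\{\alpha,\beta\}$ \emph{$\Delta$-good} if the following holds for every word $z$ within Hamming distance $\Delta$ of $a$.
Whenever $N$ positions hold the same one of these two letters in $z$, and each has $\alpha$-depth and $\beta$-depth at least $T-\Delta$, changing them to the other letter is valid.
Depth is always measured in $a$.
A good pair stays good when $\Delta$ decreases.

\medskip\noindent\textbf{Claim.}
\emph{If the alternation graph is connected, then every pair with $I_\alpha\cap I_\beta\ne\emptyset$ is $\Delta_0$-good.}

\begin{proof}
  By the conversion rule and the choice of $T$, every edge of the alternation graph is $(\Delta_0+q^2c)$-good.

  Next suppose that $\{\alpha,\tau\}$ and $\{\tau,\beta\}$ are $(\Delta+c)$-good, where $\Delta+c\le\Delta_0+q^2c$, and that $I_\alpha,I_\tau,I_\beta$ share a position $w$.
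  We show that $\{\alpha,\beta\}$ is $\Delta$-good.
  Let $z$ and a set $P$ of $N$ positions be as in the definition.
  Take the first $\Delta+c$ positions after $w$ at which $a$ has one of the three letters.
  They have depth at least $T-\Delta-c$ for all three.
  Discard those in $P$ and those where $z$ differs from $a$.
  At least $3E$ remain, so some $E$ of them hold the same letter.

  Using the two good pairs, change these $E$ positions to $\tau$, and then alternately to $\alpha$ and $\beta$, always $N$ at a time.
  Now $\alt_{\alpha\beta}\ge r'$, and each position of $P$ has at least $T-2\Delta-E\ge r'$ copies of both letters on each side.
  Change $P$ by the conversion rule, and then undo the changes to the $E$ positions.
  Every word in this process is within distance $\Delta+c$ of $a$, so every step is valid.

  Finally, let $\mathcal I$ be the intersection graph of the intervals.
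  It is an interval graph, so each of its cycles of length at least four has a chord.
  Consider a connected spanning subgraph that misses some edge of $\mathcal I$.
  Choose a missing edge whose endpoints are closest in the subgraph.
  Together with a shortest path it forms a chordless cycle, since a chord would shorten the path or be a closer missing edge.
  The cycle is therefore a triangle, and its three pairwise intersecting intervals share a position.
  So, starting from the alternation graph, we can add the edges of $\mathcal I$ one at a time, losing $c$ in the goodness parameter at each step.
  There are at most $q^2$ steps.
\end{proof}

\paragraph{Reduction to connected words.}
Let $a,a'$ satisfy the hypotheses of Lemma~\ref{lem:easy}.
Suppose that the indicator of a letter set $A$ changes value at most $R'$ times along $a$.
Then $A$ occupies the same positions in $a$ and $a'$, by the classical argument for Markov's moment problem.
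Namely, take a polynomial $\rho$ of degree at most $R'$ that is positive where $a_i\in A$ and negative at the other positions.
Equality of moments gives
\[
  \sum_i\rho(i)\bigl(\mathbf 1\{a_i\in A\}-\mathbf 1\{a'_i\in A\}\bigr)=0.
\]
Every term is nonnegative, so every term is zero.
The same holds with $a$ and $a'$ exchanged.

Start with one part containing all letters that occur.
Whenever a part induces a disconnected subgraph of the alternation graph of one of the two words, split it into two nonempty parts with no edge between them.
In that word, the indicator of each new part has at most $q^2(4T+1)$ more changes than that of the old part.
There are fewer than $q$ splits.
By induction, every part has at most $R'$ changes and occupies the same positions in both words.

By Lemma~\ref{lem:basic}(a), we may treat the subsequences on the final parts one at a time.
We may thus assume that $a,a'$ both have connected alternation graphs.
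They still have equal letter counts and the same first and last $R'$ occurrences of each letter.

\paragraph{Planting alternations.}
If $\sigma\in A_i$, then the common first $R'$ occurrences of $\sigma$ all precede $i$, and the common last $R'$ all follow $i$.
Otherwise the occurrences of $\sigma$ would agree on $[1,i]$ or on $[i,k]$, forcing $D_\sigma(i-1)=D_\sigma(i)=0$.

Consider each pair of distinct letters contained in some $A_i$.
Name them $\alpha,\beta$ so that the $T$-th occurrence of $\alpha$ comes after the $T$-th occurrence of $\beta$.
Reserve $2RN$ of the occurrences of $\alpha$ numbered $T+1,\dots,T+\Delta_0$, using disjoint sets for different pairs.
In both words, change every second reserved occurrence to $\beta$.
Make the mirror-image changes near the last occurrences.

Since $R'\ge T+\Delta_0$, the positions reserved on the left precede every $i$ with $\alpha,\beta\in A_i$, and those reserved on the right follow every such $i$.
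All of them lie in $I_\alpha\cap I_\beta$ for both words.
No position is reserved on both sides, because the first and last $R'$ occurrences of each letter involved are disjoint.
At most $\Delta_0$ positions change in total, so by the claim the changes are valid when made $N$ at a time.

The changes are identical in the two words, so they do not affect $D$ or the sets $A_i$.
Each pair in $A_i$ now has $\alt\ge R$ on both sides of $i$, in both words.
Lemma~\ref{lem:hybrid} completes the proof. \qed

\section{Precision details}
\label{sec:precision}

\paragraph{Proof of Lemma~\ref{lem:sketch}.}
Every element of $M$ is the image of a word shorter than $|M|$.
So $a\equiv a'$ holds if $f$ agrees on
\[
  x=v\,g_0a_1\cdots a_kg_k\,w
  \qquad\text{and}\qquad
  x'=v\,g_0a'_1\cdots a'_kg_k\,w
\]
for all gaps and all contexts with $|v|,|w|<|M|$.
These inputs have length between $k$ and $Ck$, for a constant $C$.
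Their last position lies in a gap or in $w$.

There are constantly many choices of $|v|$, $|w|$, and the last letter.
For each choice, take a transformer of size at most $B$ for the corresponding length.
The choice fixes its queries and the input position of each $a_i$.
List the heads for all these choices as $t=1,\dots,\bar h$, with dimensions $m_t$ and precisions $p_t$.
Then $\sum_tm_tp_t=O(B)$ and $p_t\ge\log_2k$, so $\bar h\log k=O(B)$.

Let $c_t(i,\sigma)$ and $v_t(i,\sigma)$ be the score and value in head $t$ when $a_i=\sigma$.
Define the $t$-th block of $\phi_\mu(i,\sigma)$ by rounding each coordinate of
\[
  e^{c_t(i,\sigma)-\mu_t}\bigl(1,v_t(i,\sigma)\bigr)
\]
to the nearest multiple of $\epsilon_t=2^{-3p_t-1}$.
On $X_\mu$ the exponential factors are at most $1$.
So each coordinate in block $t$ of $\Phi_\mu$ takes $2^{O(p_t)}$ values, and $\Phi_\mu$ takes $2^{O(B)}$ values.

Suppose $a,a'\in X_\mu$ and $\Phi_\mu(a)=\Phi_\mu(a')$.
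Write a coordinate of the output of head $t$ on $x$ and $x'$ as $U/Z$ and $U'/Z'$, after multiplying the softmax numerators and denominators by $e^{-\mu_t}$.
The gaps and contexts contribute equally on the two inputs, so $|U-U'|\le k\epsilon_t$ and $|Z-Z'|\le k\epsilon_t$.
Also $Z\ge1$ and $|U'/Z'|\le2^{p_t}$.
Therefore
\[
  \left|\frac UZ-\frac{U'}{Z'}\right|
  \le\frac{|U-U'|+|U'/Z'|\,|Z-Z'|}{Z}
  \le k\epsilon_t(1+2^{p_t})
  \le2^{-p_t}.
\]
Given the head outputs for $x'$, the decoder must then return both $f(x)$ and $f(x')$.
Hence $f(x)=f(x')$. \qed

\paragraph{Implementing a probe.}
Suppose the values have magnitude at most $n^b$, for a constant $b$.
Use query $1$ and key $-\lambda\cdot\mathrm{rank}$, where $\lambda=\lceil\ln(16n^{b+3})\rceil$.
The tokens not of least rank receive total attention at most $ne^{-\lambda}$.
So the output is within $2n^{b+1}e^{-\lambda}\le1/(8n^2)$ of the answer to the probe.
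That answer is a fraction with denominator at most $n$, and distinct such fractions differ by at least $1/n^2$.
For a suitable $p=O(\log n)$, all keys and values are representable and $2^{-p}\le1/(8n^2)$.
The decoder then recovers the answer exactly from any permitted perturbation of the output.

\end{document}
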